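\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\OPT}{\mathrm{OPT}}
\allowdisplaybreaks

\begin{document}

\title{Dynamic Line Switching Under Decision-Dependent Failures:\\ Derating Policies with Polylogarithmic Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wildfire-prone weather, a transmission line is more likely to fail the more power it carries, and it stays out once it has failed. Operating a grid under this decision-dependent uncertainty is a dynamic program over all subsets of lines. We show that a simple policy, computable in polynomial time, has a provable guarantee on every network. The policy lowers each line rating once and then routes as much power as possible over the surviving lines. We consider a network flow model with $m$ lines and conditionally independent failures, and compare the served load with that of a clairvoyant who knows the course of the fire and how much use each line will withstand. If the conditions over $T$ stages are forecast and do not improve, the policy is within a factor polylogarithmic in $m$ and $T$. Under constant conditions it matches, up to an arbitrarily small share of the demand, a clairvoyant facing polylogarithmically higher failure rates. On an arbitrary scenario tree the factor is $T$ times a polylogarithm, and we prove that a factor $T^{1-\varepsilon}$ is NP-hard. The multiplicative guarantees extend to DC power flow through line switching, with a loss that depends only on bus degrees and the spread of ratings. The results rest on a new theorem about maximum flows with independent random capacities.
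\end{abstract}

\section{Introduction}\label{sec:Intro}

Wildfire-prone weather couples the operation of a power grid to its reliability. Heavy loading raises the chance that a line trips, and crews cannot restore the line while the emergency lasts \citep{moreira2024}. Serving load now therefore uses up part of the network that will be needed later. Line switching lets the operator choose which part to use.

\citet{estrada2025} formulated this trade-off as a multi-stage model with \emph{decision-dependent uncertainty} (DDU). A scenario tree describes the fire, and the survival of each line is governed by an affine function of its flow. They solved the model by nested decomposition. On a California instance they found that adaptivity is valuable, that the dependence of failures on flows matters, and that simplified policies lose little.

These findings raise the question of whether a simple policy can be good on \emph{every} grid, and whether it can be found without solving the dynamic program. Two difficulties stand in the way. First, a grid with $m$ lines has $2^m$ availability states. Second, the risk of loading a line cannot be read from that line alone. A line with many substitutes can be used until it fails, whereas an identical line in a long chain must be used very lightly. In a meshed grid both situations occur at many scales at once.

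We answer the question with a \emph{derating policy}. It computes one reduced rating for each line and, after every failure, dispatches a maximum flow within these ratings. We compare it with a clairvoyant who knows the future of the fire and can stop using each line just before it would fail. This benchmark is stronger than the optimal dynamic policy.

We make four contributions. Firstly, we prove that the maximum flow of any undirected network with independent random capacities is nearly reproduced by fixed capacities, even though every line whose random capacity is far below its fixed one runs a small risk of being deleted (Theorem~\ref{thm:derate}). Secondly, we deduce a polynomial-time policy that is within a factor $O(J\log^{12}m\,\log(mT))$ of the clairvoyant (Theorem~\ref{thm:ratio}). Here $J=1$ if conditions are forecast and do not improve, and $J\le T$ on every scenario tree. Thirdly, under constant conditions, we show that the policy nearly matches a clairvoyant whose failure rates are polylogarithmically higher (Theorem~\ref{thm:near}). Finally, we show that the factor $J$ is essentially necessary (Theorem~\ref{thm:hard}), and that dropping either derating or rerouting costs a polynomial factor (Proposition~\ref{prop:examples}).

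Our model keeps the scenario tree, the affine dependence on flows, and the permanent outages of \citet{estrada2025}, but it is not identical to theirs. We maximize served load, allow redispatch at each failure, and omit ramping limits and the cap on the number of failures. Flow-induced failures are conditionally independent, whereas their ambiguity set admits arbitrary correlation. Our exponents and constants are large, so the bounds describe how the problem scales and do not predict performance on a particular grid.

Section~\ref{sec:Lit} discusses related work and Section~\ref{sec:Model} states the model. Section~\ref{sec:Alg} gives the algorithm and its guarantees, Section~\ref{sec:Case} gives lower bounds, and Section~\ref{sec:Conc} concludes. Appendix~\ref{apdx:proofs} contains the proofs.

\section{Literature Review}\label{sec:Lit}

Multi-stage stochastic programs with decision-dependent probabilities are PSPACE-hard in general \citep{dyer2006}, and DC line switching is NP-hard in a single deterministic stage \citep{lehmann2014}. Exact methods for multi-stage DDU \citep{yu2022,estrada2025} extend the decomposition of \citet{zou2019} and converge finitely. Even for decision-independent uncertainty, the recent iteration bound of \citet{leclere2026} for this decomposition is linear in the number of binary states. Flow-dependent wildfire failures have also been treated by Markov decision processes \citep{zhao2026} and reinforcement learning \citep{raut2026}. We know of no earlier polynomial-time policy for such failures with a ratio subpolynomial in $m$ on general networks, even under constant conditions. Table~\ref{table:Lit} summarizes the comparison.

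\begin{table}[ht]
\centering\small
\caption{Guarantees in related work.}\label{table:Lit}
\begin{tabular}{lll}
\hline
Work & Setting & Guarantee\\
\hline
\citet{estrada2025} & Line switching with DDU & Finite convergence\\
\citet{leclere2026} & Binary states, no DDU & Iterations linear in the number of states\\
\citet{mehta2012} & Matching, random budgets & Constant ratio, one resource per action\\
\citet{bansal2012} & Stochastic packing & Ratio linear in the resources per action\\
\citet{lyons1999} & Exponential capacities & Value within a factor 2 on trees\\
\textbf{This work} & Network flows with DDU & Ratio polylogarithmic in $m$, all networks\\
\hline
\end{tabular}
\end{table}

Representing a usage-dependent event by a hidden exponential budget is familiar from online matching with stochastic rewards \citep{mehta2012,huang2020}. There an action uses one resource. For actions that use many, the general bounds for stochastic packing grow polynomially \citep{dean2005,bansal2012}, and a transmission path may use $\Theta(m)$ lines. \citet{lyons1999} showed that the expected maximum flow under exponential capacities is at least the effective conductance. On the first network of Proposition~\ref{prop:examples}, that bound is too small by a factor $\Omega(m/\log m)$. \citet{frendreiss2026} study a different prophet problem on networks, in which a cut is chosen sequentially.

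The work closest to our proof concerns flows under random deletion. Cut sparsification \citep{benczur2015,fung2011} handles edges whose capacity is small relative to the connectivity of their endpoints, which need not hold here. \citet{easo2024} bound the number of minimal cutsets of an unweighted graph in which every vertex percolates with probability bounded below. Their principle, that connectivity of individual vertices controls all cuts, guides our analysis. We need it for capacities on many scales and with a loss that is small enough to sum over the scales, and we prove this by a different argument. Two supporting steps follow known methods: the induction of \citet{talagrand1995} for product measures, and the repeated pairing of terminals of \citet{marathe1998}.

\section{Dynamic Line Switching with Flow-Dependent Failures}\label{sec:Model}

We describe the data in Section~\ref{subsec:Tree} and the decision process in Section~\ref{subsec:Process}. Section~\ref{subsec:Static} bounds the clairvoyant by a static random network.

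\subsection{Network and scenario tree}\label{subsec:Tree}

We join a source $s$ to every generator bus and every load bus to a sink $t$. These connections count as lines, rated at the generator capacity and the demand. The result is an undirected multigraph with line set $\mathcal L$ and $m=|\mathcal L|\ge2$.

A \emph{flow to $v$} assigns nonnegative weights to simple paths from $s$ to $v$. Its value is the total weight, and its load on a line is the weight of the paths through that line. For capacities $z\in\mathbb R_+^{\mathcal L}$, let $\nu_v(z)$ be the largest value of a flow to $v$ with loads at most $z$. We set $\nu_s=\infty$ and $\nu=\nu_t$. Truncating paths gives a fact that we use repeatedly:
\begin{equation}\label{eq:prefix}
\text{a flow with load $x$ on a line contains a flow of value $x$ to each endpoint other than $s$.}
\end{equation}
We write $z\wedge z'$ for the coordinatewise minimum, $z(C)$ for $\sum_{l\in C}z_l$, and $z\setminus D$ for $z$ with its entries on $D$ set to zero.

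The wildfire follows a scenario tree with $T$ stages of unit length. The current node $n$ is observed at the start of its stage. It specifies for each line a rating $U_{ln}\ge0$, a baseline failure rate $\gamma_{ln}\in[0,1]$, and a sensitivity $\beta_{ln}\ge0$. Setting ratings to zero represents damage by the fire itself, which may be correlated in any way.

An interval of stages is a \emph{forecast block} if, in every scenario,
\begin{itemize}
\item its data are determined by the node at its first stage, and
\item within it, ratings do not increase and $\gamma,\beta$ do not decrease.
\end{itemize}
We are given a partition of the horizon into $J$ forecast blocks. A single stage is always a forecast block, so $J=T$ is possible on every tree.

\subsection{A multi-stage model with DDU}\label{subsec:Process}

At each time $\tau\in[0,T]$ the operator runs a flow to $t$ on the available lines, within their ratings. A line with load $f_l$ fails at rate $\gamma_{ln}+\beta_{ln}f_l$ and then remains unavailable. Formally, the lines have independent thresholds $E_l\sim\mathrm{Exp}(1)$, independent of the fire. The \emph{accumulated hazard} of a line is the integral of its rate, and line $l$ fails when this reaches $E_l$.

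The \emph{service} of a policy is the integral of its flow value. Let $\OPT$ be the largest expected service of a policy that observes only the past. Let $\CL$ be the expected service of an optimal \emph{clairvoyant}, who knows the scenario and all thresholds at time zero. Then $\OPT\le\CL$. The same upper bound applies under DC power flow, which we impose in Proposition~\ref{prop:dc}.

\subsection{Static representation of the clairvoyant}\label{subsec:Static}

Suppose that $J=1$, and write $U_l(\tau),\gamma_l(\tau),\beta_l(\tau)$ for the data of stage $\lceil\tau\rceil$. Define
\begin{equation}\label{eq:W}
W^\tau_l:=\max\Big(\{0\}\cup\big\{x\in[0,U_l(\tau)]:\ \tau\big(\gamma_l(\tau)+\beta_l(\tau)x\big)\le E_l\big\}\Big).
\end{equation}
This is the largest steady load that line $l$ could bear for a duration $\tau$ under the conditions at time $\tau$. The entries of $W^\tau$ are independent.

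\begin{proposition}\label{prop:static}
Let $J=1$. A polynomial number of samples and maximum flow computations yields, with probability at least $3/4$, numbers $\tau\in(0,T]$ and $V\ge0$ such that
\[
\PP\{\nu(W^\tau)\ge V\}\ge\tfrac14\qquad\text{and}\qquad \CL\le24\,\tau V\log_2(8mT).
\]
\end{proposition}

The operator cannot observe $W^\tau$. If it assigns a line a load that the line cannot bear, it may lose the line altogether. The next section shows how to choose ratings for which these losses hardly affect the maximum flow.

\section{A Derating Algorithm}\label{sec:Alg}

Section~\ref{subsec:Design} presents the algorithm and Section~\ref{subsec:Analysis} the ingredients of its analysis. Section~\ref{subsec:Policies} turns it into policies.

\subsection{Algorithm design}\label{subsec:Design}

Let $W_l\in[0,U_l]$ be independent random capacities with arbitrary distributions. Fix a target $V>0$ and an accuracy $\varepsilon\in(0,1/2]$, and set
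\begin{gather*}
\Lambda=\Big\lceil\log_2\frac{16m}{\varepsilon}\Big\rceil,\qquad d=3\Lambda,\qquad \eta=\frac{\varepsilon}{8\Lambda},\qquad r=\frac{56\Lambda^2}{\eta},\\
\pi=\frac{\varepsilon}{12m\Lambda},\qquad \kappa=\frac{\varepsilon}{8dr^2},\qquad \alpha=\frac{\eta}{80d\Lambda^2}.
\end{gather*}
Thus $\pi\ge2^{-2\Lambda}$, $\kappa=\Theta(\varepsilon^3/\Lambda^7)$, and $\alpha=\Theta(\varepsilon/\Lambda^4)$.

The algorithm maintains capacities $u$. For a line $l$ with endpoints $a,b$, consider the event
\[
\mathcal G_l(u):=\big\{\min\{W_l,\ \nu_a(W\wedge u),\ \nu_b(W\wedge u)\}\ge u_l/2\big\}.
\]
By~\eqref{eq:prefix}, a flow can use the upper half of $u_l$ only on this event. Algorithm~\ref{alg:derate} removes that half whenever the event is rare.

\begin{algorithm}[ht]
\small
\caption{Derating}\label{alg:derate}
\begin{algorithmic}[1]
\State Set $u_l\gets\min\{U_l,V\}$ for all $l$; call $l$ \emph{active} as long as $u_l>\varepsilon V/(4m)$;
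\Repeat
\State Estimate $\PP\{\mathcal G_l(u)\}$ for all active $l$ from $O(\pi^{-1}\log(m\Lambda/\delta))$ fresh samples of $W$;
\State If some estimate is below $2\pi$, halve $u_l$ for one such line;
\Until{no estimate is below $2\pi$}
\State Set $u_l\gets0$ for all inactive lines and return $u$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:derate}
Algorithm~\ref{alg:derate} uses a number of samples and maximum flow computations polynomial in $m$, $1/\varepsilon$, and $\log(1/\delta)$. With probability at least $1-\delta$, its output $u\le U$ has the following properties.
\begin{enumerate}
\item[(i)] If $u_l>0$, then $\PP\{W_l\ge u_l/2\}\ge\pi$.
\item[(ii)] If a random set $D$ contains each line $l$ independently with probability at most $\alpha\,\PP\{W_l<\kappa u_l\}$, then
\[
\EE[\nu(u\setminus D)]\ \ge\ \EE[\min\{\nu(W),V\}]-\varepsilon V.
\]
\end{enumerate}
\end{theorem}

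The theorem assumes nothing about connectivity or path lengths. Every fixed path from $s$ to $t$ may meet $D$ with probability close to one, so the proof must show that the flow can be rerouted.

\subsection{Ingredients of the analysis}\label{subsec:Analysis}

When the algorithm stops, the endpoints of each active line are well connected to $s$ with probability at least $\pi$. The first ingredient converts this small probability into a statement about all lines at once: after mild thinning, each endpoint can be well connected by repairing a few weak lines.

\begin{proposition}[\textbf{Few repairs}]\label{prop:repair}
Let random sets $R_0$ and $R$ contain each element $l$ of a finite set independently with probabilities $p_l$ and $p_l/2$, respectively. Let $\mathcal A$ be a family closed under taking subsets, with $\PP\{R_0\in\mathcal A\}>0$. Then $\mathrm{dist}(R,\mathcal A):=\min\{|N|:R\setminus N\in\mathcal A\}$ satisfies
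\[
\EE\big[2^{\mathrm{dist}(R,\mathcal A)}\big]\le1/\PP\{R_0\in\mathcal A\}.
\]
\end{proposition}

The second ingredient merges the separate flows to these endpoints into one sparse random subgraph.

\begin{proposition}[\textbf{A sparse connector}]\label{prop:pack}
Consider an undirected multigraph in which some edges are marked, and a set $A$ of fewer than $2^\Lambda$ vertices other than $s$. Suppose that each $a\in A$ has a random path to $s$ that always has at most $d$ marked edges and uses each edge $l$ with probability at most $x_l$. Then there is a random edge set $Y$ with $\PP\{l\in Y\}\le4\Lambda x_l$ that always contains, for every $a\in A$, a path from $s$ to $a$ with at most $2d\Lambda$ marked edges.
\end{proposition}

The third ingredient is the main step. It deletes weak lines of a single scale.

\begin{proposition}[\textbf{Deletion at one scale}]\label{prop:step}
Let $z$ be capacities, let $Q$ be a set of lines with $z_l=\mu>0$ on $Q$, and let $\lambda=r\mu$. Suppose that for every endpoint $a\ne s$ of a line in $Q$, raising at most $d$ lines of $Q$ to capacity $\lambda$ makes $\nu_a\ge\lambda$. For $B\subseteq Q$, let $z^B$ equal $0$ on $B$, $\lambda$ on $Q\setminus B$, and $z$ elsewhere. Let $D$ contain each line of $Q$ independently with probability $2\alpha$. Then, for every $v\ne s$ and every $F$ with $\lambda\le F\le\nu_v(z)$,
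\[
\PP\{\nu_v(z^D)<(1-\eta)F\}\le2^{-4\Lambda}.
\]
\end{proposition}

The proof is a guessing argument. Suppose that $D$ creates a small cut. That cut meets the sparse connector in few lines, and these lines reveal the side of every endpoint, except where one of its few repaired lines was deleted. A random flow path then points to a short list that is likely to contain a new member of $D$. Repeating this finds deleted lines at a rate well above $2\alpha$, which is impossible for a procedure that never sees $D$. Theorem~\ref{thm:derate} follows by applying Proposition~\ref{prop:step} from the smallest scale to the largest.

\subsection{Easy-to-implement policies}\label{subsec:Policies}

The \emph{derating policy with ratings $y$} runs an acyclic maximum flow with capacities $y$ on the available lines, and recomputes it after each failure. It solves at most $m+1$ maximum flow problems online and stores no value function.

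\begin{theorem}\label{thm:ratio}
For every network and every scenario tree with $J$ forecast blocks, there is a randomized polynomial-time policy with expected service at least
\[
\frac{\CL}{O\big(J\log^{12}m\,\log(mT)\big)}.
\]
The policy picks one block uniformly at random, leaves the lines unloaded until that block begins, and then runs a derating policy.
\end{theorem}

For $J=1$ the policy starts at once, and the ratio is polylogarithmic. For larger $J$, serving a single block is crude, but Theorem~\ref{thm:hard} shows that the resulting factor $J$ cannot be avoided in the worst case. Under constant conditions, the polylogarithmic factor can be moved from the service to the failure rates.

\begin{theorem}\label{thm:near}
Suppose that the data are the same at all nodes, and let $\bar d>0$ be the total demand per stage. Let $\CL(\Gamma)$ be the clairvoyant value when all failure rates are multiplied by $\Gamma$. For $\varepsilon\in(0,1/2]$ there is a $\Gamma=O(\varepsilon^{-5}\log^{12}(m/\varepsilon))$ such that Algorithm~\ref{alg:derate} yields, with probability at least $1-\delta$, a derating policy with expected service at least
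\[
\CL(\Gamma)-2\varepsilon T\bar d.
\]
\end{theorem}

Both theorems need only upper bounds on the failure rates. They remain true if nature may lower the rates at any time on the basis of the past. Line switching extends Theorem~\ref{thm:ratio} to DC power flow.

\begin{proposition}\label{prop:dc}
Suppose that, at every node of the tree, the total rating of the lines at any bus (including its generator and load) is at most $\rho$ times the smallest positive rating. Suppose also that phase angles are limited only through the line ratings. Then Theorem~\ref{thm:ratio} holds under DC power flow with line switching, for arbitrary susceptances, with an additional factor $2\rho$.
\end{proposition}

\section{Analytical Case Study}\label{sec:Case}

\subsection{Value of rerouting and of modeling DDU}

A derating policy has two components, and we remove each in turn. A \emph{fixed routing} runs constant flows on paths chosen at time zero and abandons a path at its first failure. The \emph{DDU-oblivious policy} reroutes after each failure but keeps the full ratings $y=U$.

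\begin{proposition}\label{prop:examples}
There are families of instances with $T=1$ and $\gamma=0$ on which a derating policy serves
\begin{enumerate}
\item[(i)] $\Omega(m/\log^2m)$ times as much as every fixed routing;
\item[(ii)] $\Omega(m^{1/3}/\log m)$ times as much as the DDU-oblivious policy.
\end{enumerate}
\end{proposition}

\subsection{Impact of changing conditions}

When sensitivities can fall as well as rise, a line that is expendable in one stage may be indispensable in a later one. Such conflicts encode independent sets.

\begin{theorem}\label{thm:hard}
Consider instances with one scenario, one generator, one load, unit ratings, $\gamma=0$, and $m=O(T^4)$. For every fixed $\varepsilon>0$, it is NP-hard to approximate $\OPT$ on these instances within a factor $T^{1-\varepsilon}$. Moreover, some of them have $\CL/\OPT=\Omega(T)$.
\end{theorem}

Theorems~\ref{thm:ratio} and~\ref{thm:hard} therefore determine the worst-case value of clairvoyance on general scenario trees up to polylogarithmic factors.

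\section{Conclusion}\label{sec:Conc}

We showed that the exponentially many availability states created by flow-dependent failures cost only a polylogarithmic factor, and that fixed reduced ratings with myopic rerouting attain it. The polynomial loss that remains on general scenario trees is caused by changing conditions and is unavoidable. We do not know whether the polylogarithmic factor can be replaced by a constant, or whether a similar guarantee holds relative to the best robust policy when nature may also correlate flow-induced failures.

\appendix
\section{Technical Proofs}\label{apdx:proofs}

\subsection{The clairvoyant bound}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:static}}]
Let
\[
\Psi:=\sup\big\{\tau V:\ 0<\tau\le T,\ \PP\{\nu(W^\tau)\ge V\}\ge1/2\big\}.
\]
Since conditions do not improve, $W^\tau$ is nonincreasing in $\tau$. For the same reason, the coordinatewise minimum of $k$ independent copies of $W^{\tau/k}$ stochastically dominates $W^\tau$. Hence
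\[
\PP\{\nu(W^\tau)\ge V\}\le\PP\{\nu(W^{\tau/k})\ge V\}^k\le2^{-k}\qquad\text{whenever }\tau V>k\Psi.
\]
Summing this tail gives $\tau\,\EE[\nu(W^\tau)]\le2\Psi$.

Call the integral of a line's load over an interval its \emph{volume}. The service in an interval is at most the maximum flow with the volumes as capacities. Suppose that line $l$ has volume $x>0$ in $(2\tau,4\tau]$. Then it was available throughout $(\tau,2\tau]$, so $\tau\gamma_l(\tau)+\beta_l(\tau)x\le E_l$. Also $x\le2\tau U_l(\tau)$. Thus $x\le2\tau W_l^\tau$, and the clairvoyant's expected service in this interval is at most $4\Psi$.

Let $\tau_0$ be the largest number of the form $T2^{-i}$ that is at most $1/(4m)$. Put $W'_l=\min\{U_l(\tau_0),E_l/(\tau_0\beta_l(\tau_0))\}$. The event that $E_l>\tau_0\gamma_l(\tau_0)$ for all $l$ has probability at least $3/4$. By memorylessness, $W^{\tau_0}$ conditioned on this event has the law of $W'$. Therefore
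\begin{equation}\label{eq:small}
\PP\{\nu(W^{\tau_0})\ge V\}\ge\tfrac34\,\PP\{\nu(W')\ge V\}\qquad\text{for all }V.
\end{equation}
Volumes in $[0,\tau_0]$ are at most $\tau_0W'$, so the expected service there is at most $8\Psi/3$. At most $\log_2(8mT)$ intervals $(2\tau,4\tau]$ cover $(\tau_0,T]$. Hence $\CL\le8\Psi\log_2(8mT)$.

Next, some $\tau$ in the grid $\{T,T/2,\dots,\tau_0\}$ and some $V$ satisfy $\tau V\ge\Psi/3$ and $\PP\{\nu(W^\tau)\ge V\}\ge3/8$. To see this, take a pair in the definition of $\Psi$ with product at least $2\Psi/3$. If $\tau\ge\tau_0$, round $\tau$ down to the grid. Otherwise use $\tau W^\tau\le\tau_0W'$ and~\eqref{eq:small}.

For each grid point, draw $N$ samples of $\nu(W^\tau)$ and let $V(\tau)$ be the $\lceil N/3\rceil$-th largest. By the Dvoretzky--Kiefer--Wolfowitz inequality, $N=O(\log(mT))$ makes all empirical tails accurate to $1/24$ with probability at least $3/4$. In that case the grid point that maximizes $\tau V(\tau)$ has both required properties.
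\end{proof}

\subsection{The derating theorem}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:repair}}]
We use induction on the ground set; the empty case is trivial. Fix an element $l$ and write $p=p_l$. On the remaining elements, let $\mathcal A_0=\{S:S\in\mathcal A\}$ and $\mathcal A_1=\{S:S\cup\{l\}\in\mathcal A\}\subseteq\mathcal A_0$. Denote their probabilities under $R_0\setminus\{l\}$ by $q>0$ and $xq$, where $x\in[0,1]$. Then $\PP\{R_0\in\mathcal A\}=q(1-p(1-x))$.

Let $R'=R\setminus\{l\}$. If $l\notin R$, the distance of $R$ is $\mathrm{dist}(R',\mathcal A_0)$. If $l\in R$, it is at most $\mathrm{dist}(R',\mathcal A_1)$ and at most $1+\mathrm{dist}(R',\mathcal A_0)$. By induction,
\[
\EE\big[2^{\mathrm{dist}(R,\mathcal A)}\big]\le\frac1q\Big(1+\frac p2\big(\min\{1/x,2\}-1\big)\Big)\le\frac{1+p(1-x)}{q}\le\frac1{q(1-p(1-x))}.
\]
The middle inequality holds because $\min\{1/x,2\}-1\le2(1-x)$ on $[0,1]$.
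\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:pack}}]
By Farkas' lemma, it suffices to find, for any lengths $c\ge0$, one edge set with the required paths and total length at most $4\Lambda\sum_lc_lx_l$. We build it in rounds, starting from $A'=A$.

For $a\in A'$, choose a shortest walk from $a$ to another vertex of $A'\cup\{s\}$ among the walks with at most $2d$ marked edges. Let $\ell_a$ be its length. Let $K_a$ be the set of vertices reachable from $a$ by a walk of length less than $\ell_a/2$ with at most $d$ marked edges. These sets are disjoint, since a common vertex of $K_a$ and $K_b$ would give an admissible walk between $a$ and $b$ shorter than $\max\{\ell_a,\ell_b\}$.

The random path of $a$ has length at least $\ell_a$, so its edges that touch $K_a$ have total length at least $\ell_a/2$. Take expectations and sum over $a$. Each edge touches at most two of the sets, so $\sum_{a\in A'}\ell_a\le4\sum_lc_lx_l$.

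Add all the chosen walks to the edge set. Their pairs of ends form a graph on $A'\cup\{s\}$ in which no member of $A'$ is isolated. Two-color a spanning forest of this graph. In each tree, take the color that has more members of $A'$ and remove those members from $A'$. At least half of $A'$ is removed, and every removed vertex is joined by a chosen walk to $s$ or to a remaining vertex.

After $\Lambda$ rounds $A'$ is empty. Each $a\in A$ is then joined to $s$ by at most $\Lambda$ chosen walks, and the total length is as required.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:step}}]
\emph{Step 1: isolating a drop in the flow.} Put
\[
\varphi(B)=\min\{F,\nu_v(z^B)\},\qquad \varphi_k=\min\{\varphi(B):B\subseteq D,\ |B|\le k\}.
\]
Since $z^B\ge z\setminus B$, we have $\varphi(B)\ge F-\mu|B|$. Let $k_0=\lfloor\eta F/(2\mu)\rfloor\ge28\Lambda^2$, so that $\varphi_{k_0}\ge(1-\eta/2)F$. Note that $2^\Lambda k_0\ge m$. If $\nu_v(z^D)<(1-\eta)F$, then for some $k\in\{k_0,2k_0,\dots,2^{\Lambda-1}k_0\}$ the event
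\[
\mathcal B_k:=\{\varphi_{2k}\le\varphi_k-\eta F/(2\Lambda)\}
\]
must therefore occur. We will prove that $\PP\{\mathcal B_k\}\le2^{1-k}$. The sum over $k$ is at most $4\cdot2^{-k_0}\le2^{-4\Lambda}$, as claimed.

Fix $k$. For each outcome of $D$ in $\mathcal B_k$, fix a set $B^*\subseteq D$ with $|B^*|\le2k$ that attains $\varphi_{2k}$. Because $\varphi_{2k}<F$, there is a bipartition of the vertices, separating $s$ from $v$, whose set $C$ of crossing lines has $z^{B^*}(C)=\varphi_{2k}$. Fix this as well. Number the side of $s$ by $0$ and the side of $v$ by $1$.

\emph{Step 2: a connector that rarely meets the cut.} Let $A$ be the set of endpoints of lines in $Q$, other than $s$ and $v$. Give each line of $Q$ a parallel marked \emph{twin}. By hypothesis, each $a\in A$ receives a flow of value $\lambda$ after at most $d$ lines are raised. Move its load on those lines to their twins and divide by $\lambda$. This gives a random path with at most $d$ twins that uses each original line $l$ with probability at most $z_l/\lambda$.

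Apply Proposition~\ref{prop:pack}, with $x=1$ on twins. We obtain a random set $Y$, which we draw independently of $D$. It contains each original line $l$ with probability at most $4\Lambda z_l/\lambda$. For each $a\in A$ it contains a simple path $P_a$ from $s$ to $a$ with at most $2d\Lambda$ twins. On $\mathcal B_k$ define
\[
I^*:=\{l\in C:\text{the original line $l$ is in }Y\}\ \cup\ \big((C\cap Q)\setminus B^*\big).
\]
The second set has at most $F/\lambda$ members. Also $z(C)\le F+2k\mu$ and $F\le4k\mu/\eta$. Hence, for every outcome of $D$ in $\mathcal B_k$,
\[
\EE_Y|I^*|\le\frac{4\Lambda(F+2k\mu)+F}{\lambda}\le\frac{28\Lambda k}{\eta r}=\frac{k}{2\Lambda}.
\]
By Markov's inequality, $|I^*|\le k/\Lambda$ with probability at least $1/2$.

\emph{Step 3: a guessing procedure that does not see $D$.} Draw $Y$. Draw a set $I$ uniformly from the sets of at most $k/\Lambda$ lines; there are at most $(m+1)^{k/\Lambda}\le2^k$ of them. Start from $B=\emptyset$ and repeat the following $k$ times, giving up if an instruction cannot be carried out.
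\begin{enumerate}
\item Label $s$ by $0$ and $v$ by $1$. Label each $a\in A$ by the parity of the number of lines of $I\cup B$ on $P_a$, where a twin counts as its original.
\item Take a flow to $v$ of value $\varphi(B)$ under capacities $z^B$, chosen by a fixed rule. Sample one of its paths in proportion to its weight.
\item Among the labeled vertices along this path, take the first two consecutive ones, $a$ and $b$, whose labels differ.
\item List the lines whose twins lie on $P_a$ or $P_b$, taking $P_s$ and $P_v$ to be empty. Also list any line of $Q$ on the sampled path between $a$ and $b$. Add to $B$ a uniformly random listed line that is not yet in $B$.
\end{enumerate}
Both ends of every line in $Q$ are labeled, so at most one such line lies between $a$ and $b$. The list thus has at most $4d\Lambda+1\le5d\Lambda$ members. The procedure is independent of $D$, so
\begin{equation}\label{eq:upper}
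\PP\{\text{it outputs $k$ distinct members of }D\}\le(2\alpha)^k.
\end{equation}

\emph{Step 4: its success on $\mathcal B_k$.} Fix an outcome of $D$ in $\mathcal B_k$. By Step~2, $I=I^*$ with probability at least $2^{-k-1}$. Assume this, and suppose that a round starts with $B\subseteq B^*\cap C$ and $|B|<k$. Then
\[
\varphi(B)\ge\varphi_k\ge z^{B^*}(C)+\eta F/(2\Lambda).
\]
The flow paths that meet $C\setminus B^*$ have total weight at most $z^B(C\setminus B^*)=z^{B^*}(C)$, and no flow path meets $B$. So, with probability at least $\eta/(2\Lambda)$, the sampled path meets $C$ only in $B^*\setminus B$. In that case the list contains a member of $(B^*\cap C)\setminus B$, for one of two reasons.
\begin{itemize}
\item If the labels of $a$ and $b$ both equal their sides, then the sampled path crosses $C$ between them. The crossing line lies in $B^*\setminus B\subseteq Q$, so it is listed.
\item Otherwise, say the label of $a$ differs from its side. Then $a\in A$, and its side is the parity of the number of lines of $C$ on $P_a$. Since $I\cup B\subseteq C$, the path $P_a$ contains a line of $C\setminus(I^*\cup B)$. By the definition of $I^*$, this line occurs as a twin and belongs to $B^*$. So it is listed.
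\end{itemize}
Each round therefore adds a new member of $B^*\cap C$ with conditional probability at least $\eta/(10d\Lambda^2)=8\alpha$. Comparing with~\eqref{eq:upper} gives
\[
\PP\{\mathcal B_k\}\,2^{-k-1}(8\alpha)^k\le(2\alpha)^k,
\]
that is, $\PP\{\mathcal B_k\}\le2^{1-k}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:derate}}]
\emph{Step 1: the algorithm.} Each line is halved at most $\Lambda$ times, which bounds the running time. By Chernoff bounds, with probability at least $1-\delta$, every halving occurs when $\PP\{\mathcal G_l(u)\}\le3\pi$, and at termination every active line has $\PP\{\mathcal G_l(u)\}\ge\pi$. Assume this. Property (i) follows.

From now on $u$ denotes the capacities just before the inactive lines are set to zero. That last operation lowers any maximum flow by at most $\varepsilon V/4$. Initially $\nu(W\wedge u)\ge\min\{\nu(W),V\}$. By~\eqref{eq:prefix}, halving $u_l$ changes $\nu(W\wedge u)$ only on $\mathcal G_l(u)$. Since $3\pi m\Lambda=\varepsilon/4$,
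\begin{equation}\label{eq:trim}
\EE[\min\{\nu(W\wedge u),V\}]\ge\EE[\min\{\nu(W),V\}]-\varepsilon V/4.
\end{equation}

\emph{Step 2: weak lines.} For active $l$ let $p_l=\PP\{W_l<\kappa u_l\}$, and let $R_0$ be the set of active lines with $W_l<\kappa u_l$. Form $R$ by keeping each member of $R_0$ independently with probability $1/2$. Form $D$ by keeping each member of $R$ independently with probability $2\alpha$. Then $D$ contains each active line independently with probability $\alpha p_l$. By monotonicity it suffices to treat this $D$.

For a set $S$ of active lines, let $u[S]$ equal $\kappa u$ on $S$ and $u$ elsewhere. Then $W\wedge u\le u[R_0]\le u[R]$. For an active line $l$ with endpoints $a,b$, the family
\[
\mathcal A_l=\{S:\ \min\{\nu_a(u[S]),\nu_b(u[S])\}\ge u_l/2\}
\]
is closed under subsets and contains $R_0$ with probability at least $\pi$. By Proposition~\ref{prop:repair} and Markov's inequality, $\mathrm{dist}(R,\mathcal A_l)\le d$ for all active $l$, except with probability $m2^{-d}/\pi\le\varepsilon/16$. Fix such an $R$. Only $D$ remains random.

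For each $l\in R$ and each endpoint $a\ne s$ of $l$, there is now a set $N\subseteq R$ with $|N|\le d$ and a flow to $a$ of value $u_l/2$ under $u[R\setminus N]$. While some line of $N$ has a positive load below $u_l/(4d)$, discard all paths through it. This discards weight at most $u_l/4$ in total. Call the remaining flow $g_{l,a}$, and let $N_{l,a}$ be the set of lines of $N$ that it still uses. Then $g_{l,a}$ has value at least $u_l/4$, is feasible under $u[R\setminus N_{l,a}]$, and puts a load of at least $u_l/(4d)$ on every line of $N_{l,a}$.

\emph{Step 3: scales.} We order the weak lines so that no line is processed before a line whose repair set contains it. For $e\in R$, let
\[
w(e)=\max\big(\{u_e\}\cup\{u_l:\ e\in N_{l,a}\text{ for some }a\}\big).
\]
The \emph{class} of $e$ is the least integer $j$ with $r^j\ge\kappa w(e)$. Since $\varepsilon V/(4m)<w(e)\le V$, all classes lie in a range of at most $\Lambda$ consecutive integers. If $e$ has class $j$, then
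\begin{equation}\label{eq:class}
2r^{j+1}\le2r^2\kappa w(e)=\varepsilon w(e)/(4d).
\end{equation}

We claim that if $e$ has class $j$, then $u_e\ge2r^{j+1}$, and each endpoint $b\ne s$ of $e$ has a set $N\subseteq R$ with
\begin{equation}\label{eq:root}
|N|\le d,\qquad\text{all members of $N$ of class at least $j$},\qquad \nu_b(u[R\setminus N])\ge2r^{j+1}.
\end{equation}
If $w(e)=u_e$, use $N=N_{e,b}$ and the flow $g_{e,b}$. Otherwise $w(e)=u_l$ with $e\in N_{l,a}$. Then $g_{l,a}$ puts a load of at least $w(e)/(4d)$ on $e$, and we use $N=N_{l,a}$ together with~\eqref{eq:prefix}. In both cases every $e'\in N$ has $w(e')\ge w(e)$, and the claim follows from~\eqref{eq:class}.

\emph{Step 4: induction over the scales.} Define capacities
\[
z^{(j)}_l=\begin{cases}
r^i&\text{if $l\in R$ has class }i>j,\\
0&\text{if $l\in D$ has class at most }j,\\
u_l&\text{otherwise.}
\end{cases}
\]
For a set $N$ of lines of classes above $j$, let $z^{(j),N}$ be $z^{(j)}$ with its entries on $N$ raised to $u$. Let $j_0$ be one less than the smallest class. Then $z^{(j_0),N}\ge u[R\setminus N]$. For the largest class $j$ we have $z^{(j)}=u\setminus D$. (If $R=\emptyset$, this step is not needed.)

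We track at most $2m+1$ \emph{requests}, each consisting of a vertex, a set $N$, and a value.
\begin{itemize}
\item For each $e\in R$ of class $i$ and each endpoint $b\neq s$ of $e$, we track $(b,N,2r^{i+1})$ from~\eqref{eq:root}. This request has class $i$.
\item Let $F_t=\min\{\nu(u[R]),V\}$. If $F_t\ge\varepsilon V/8$, we also track $(t,\emptyset,F_t)$, with class $\infty$. By~\eqref{eq:class}, its value is at least $2r^{j+1}$ for every class $j$.
\end{itemize}
Call level $j$ \emph{sound} if every request $(b,N,F)$ of class above $j$ satisfies
\[
\nu_b(z^{(j),N})\ge(1-\eta)^{j-j_0}F.
\]
Level $j_0$ is sound. At every level, $(1-\eta)^{j-j_0}\ge1-\varepsilon/8\ge1/2$.

Condition on the part of $D$ in classes below $j$, and suppose that level $j-1$ is sound. Let $Q$ be the set of lines of class $j$, and put $\mu=r^j$ and $\lambda=r^{j+1}$. By soundness, each endpoint $b\ne s$ of a line in $Q$ receives a flow of value $\lambda$ under $z^{(j-1),N}$, where $N$ comes from its request. This flow has loads at most $\lambda$, and the members of $N\setminus Q$ already have capacity at least $\lambda$ in $z^{(j-1)}$. So it is enough to raise the lines of $N\cap Q$ to $\lambda$. Thus $z^{(j-1)}$ satisfies the hypothesis of Proposition~\ref{prop:step}.

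Now let $(b',N',F')$ be a request of class above $j$. The capacities $z=z^{(j-1),N'}$ also satisfy the hypothesis, because they dominate $z^{(j-1)}$ and agree with it on $Q$. The value guaranteed for this request at level $j-1$ is at least $\lambda$. Moreover $z^{(j),N'}\ge z^{D\cap Q}$, because $u_e\ge\lambda$ on $Q$. By Proposition~\ref{prop:step}, the request violates soundness at level $j$ with probability at most $2^{-4\Lambda}$. Hence all levels are sound, except with probability $\Lambda(2m+1)2^{-4\Lambda}\le\varepsilon/16$.

\emph{Step 5: conclusion.} With probability at least $1-\varepsilon/8$ over $R$ and $D$, we have $\nu(u\setminus D)\ge F_t-\varepsilon V/8$. This is trivial if $F_t<\varepsilon V/8$, and otherwise it follows from soundness of the last level. Since $F_t\le V$ and $u[R]\ge W\wedge u$,
\[
\EE[\nu(u\setminus D)]\ge\EE[\min\{\nu(W\wedge u),V\}]-\varepsilon V/4.
\]
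Combining this with~\eqref{eq:trim} and the loss $\varepsilon V/4$ from the inactive lines proves (ii).
\end{proof}

\subsection{The policies}

Suppose that Theorem~\ref{thm:derate} is applied to $W=W^\tau$. For a line with $u_l>0$, put $H_l=\tau(\gamma_l(\tau)+\beta_l(\tau)\kappa u_l)$. Then $e^{-H_l}=\PP\{W_l\ge\kappa u_l\}\ge\pi$ by property (i), so $H_l\le2\Lambda$. Consequently,
\begin{equation}\label{eq:hazard}
\PP\{W_l<\kappa u_l\}=1-e^{-H_l}\ge\frac{H_l}{1+H_l}\ge\frac{H_l}{3\Lambda}.
\end{equation}
It follows that the set
\begin{equation}\label{eq:D}
D=\{l:\ u_l>0,\ E_l\le\alpha H_l/(3\Lambda)\}
\end{equation}
satisfies the hypothesis of property (ii).

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ratio}}]
First let $J=1$. Obtain $\tau$ and $V$ from Proposition~\ref{prop:static}; if $V=0$, use zero ratings. Run Algorithm~\ref{alg:derate} on $W^\tau$ with target $V$, $\varepsilon=1/8$, and $\delta=1/4$. Both computations succeed with probability at least $1/2$. Assume that they do.

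Use the ratings $y=\kappa u$ during $[0,\tau']$, where $\tau'=\alpha\tau/(3\Lambda)$, and any feasible ratings afterwards. The ratings $y$ are feasible because $u\le U(\tau)$. By time $\tau'$, a line with $u_l>0$ has accumulated hazard at most $\alpha H_l/(3\Lambda)$. So it is still available unless it belongs to the set $D$ of~\eqref{eq:D}. The expected service is therefore at least
\[
\tau'\kappa\,\EE[\nu(u\setminus D)]\ \ge\ \tau'\kappa\Big(\frac V4-\frac V8\Big)\ =\ \Omega\Big(\frac{\tau V}{\log^{12}m}\Big).
\]
Proposition~\ref{prop:static} completes this case.

For general $J$, leaving the lines unloaded before a block minimizes every accumulated hazard. Hence the clairvoyant's service in a block is at most that of a clairvoyant who stays idle until the block begins. Given the history up to that time, the residual thresholds of the available lines are independent $\mathrm{Exp}(1)$ variables. The block is thus an instance with $J=1$ on those lines. So $\CL$ is at most the sum of the expected clairvoyant values of these $J$ instances, and picking one at random costs a factor $J$.

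If nature lowers some rates, more lines are available when the block begins, which can only raise its clairvoyant value. Within the block, the bound on the accumulated hazards still holds.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:near}}]
Let $\Gamma=3\Lambda/(\varepsilon\kappa\alpha)$ and $\tau=\Gamma\varepsilon T$. Since the data are constant, \eqref{eq:W} defines $W^\tau$ even if $\tau>T$.

Under the multiplied rates, a line with volume $x>0$ in $[\varepsilon T,T]$ satisfies $\Gamma(\varepsilon T\gamma_l+\beta_lx)\le E_l$ and $x\le TU_l$. Hence $x\le TW^\tau_l$, and
\[
\CL(\Gamma)\le\varepsilon T\bar d+T\,\EE[\nu(W^\tau)].
\]
Run Algorithm~\ref{alg:derate} on $W^\tau$ with $V=\bar d$, and use the ratings $y=u$ throughout. Under the true or any lower rates, a line with $u_l>0$ accumulates hazard at most
\[
T(\gamma_l+\beta_lu_l)\le\frac{TH_l}{\kappa\tau}=\frac{\alpha H_l}{3\Lambda}.
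\]
So it survives unless it belongs to the set $D$ of~\eqref{eq:D}. Because $\nu(W^\tau)\le\bar d$, property (ii) shows that the expected service is at least $T(\EE[\nu(W^\tau)]-\varepsilon\bar d)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:dc}}]
In the proof of Theorem~\ref{thm:ratio}, divide $[0,\tau']$ into $2m$ equal cycles, and let $U_{\min}$ be the smallest positive rating at time $\tau$. At the start of a cycle, compute an acyclic maximum flow $f$ with capacities $y$ on the available lines. The flow $f/(\rho U_{\min})$ sends at most one unit through each bus. By integrality of the flow polytope, it is a convex combination of at most $m+1$ families of unit paths, where the paths in a family share no bus.

Operate each family for its share of the cycle, with $U_{\min}$ on each path and all other lines open. The closed transmission lines form a forest, so phase angles satisfying the DC equations exist. If any line fails, stay idle until the next cycle.

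The average load of a line in any cycle is at most $y_l$, so the bound on the accumulated hazards is unchanged. At most $m$ cycles are interrupted, and each of the others has an average flow value of at least $\nu(y\setminus D)/\rho$. The service is therefore at least $\tau'\nu(y\setminus D)/(2\rho)$.
\end{proof}

\subsection{The lower bounds}

We use the following Chernoff bound: among $k$ lines, at least $k/(2e)$ have $E_l>1$, except with probability $e^{-k/(8e)}$.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:examples}}]
Both networks have buses $v_0,\dots,v_L$. Consecutive buses are joined by a bundle of $k$ parallel lines with $\beta=1$. Generators and loads never fail.

(i) Let $k=\lceil8e\ln(2L)\rceil$ and give the bundle lines rating $1$. Place a generator at $v_0$ and a load at $v_L$, both of size $k$. Lines with $E_l>1$ never fail, so the derating policy with $y=U$ serves at least $k/(4e)$ in expectation.

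Under a fixed routing, let $F(\tau)$ be the remaining flow value. A line with load $f_l$ fails at rate $f_l$ and then removes $f_l$ from $F$. By the Cauchy--Schwarz inequality in each bundle and Jensen's inequality,
\[
\frac{\mathrm d}{\mathrm d\tau}\EE[F]=-\EE\Big[\sum_{l\text{ in a bundle}}f_l^2\Big]\le-\frac Lk(\EE[F])^2.
\]
Thus $\EE[F(\tau)]\le k/(1+L\tau)$, and the expected service is at most $(k/L)\ln(1+L)$. Since $m=\Theta(L\log L)$, the claim follows.

(ii) Let $L$ be odd and $k=L^2$, and give the bundle lines a large rating $M$. Place a generator of size $k$ at each even bus and a load of size $k$ at each odd bus. Add a generator at $v_0$ and a load at $v_L$, both of size $M$. Derating the lines between $v_{2i}$ and $v_{2i+1}$ to $1$, and the other bundle lines to $0$, serves at least $kL/(2e)$ in expectation.

Now consider the DDU-oblivious policy. While no bundle is exhausted, the flow value and the total load of every bundle are $M+O(kL)$. The expected total accumulated hazard equals the expected number of failures, which is at most $kL$. So, for large $M$, the expected service in this phase is at most $2k$.

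As $M\to\infty$, the bundles hit by successive failures become independent and uniform. Put $\Delta=\sqrt k\ln(kL)$. After $L\lfloor k-\Delta\rfloor$ such failures, Chernoff bounds show that every bundle has between $1$ and $3\Delta$ lines left, except with probability $o(1/(kL))$. Hence, for large $M$, the expected number of lines that remain for use after the first phase is $O(L\Delta)$. Every later unit of service crosses one of these lines, so the expected later service is also $O(L\Delta)$. The ratio of the two policies is $\Omega(L/\log L)$, and $m=\Theta(L^3)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard}}]
Let $G$ be a graph on the vertices $1,\dots,T$, with $T$ large, and let $\iota(G)$ be the size of its largest independent set. For every fixed $\varepsilon>0$, approximating $\iota(G)$ within $T^{1-\varepsilon}$ is NP-hard \citep{zuckerman2007}.

For each edge of $G$, create a \emph{group} of $k=T^2$ lines with distinct new endpoints. For each vertex $j$, build a subnetwork $G_j$ from the generator bus to the load bus, using new buses and new connecting lines. It is a series composition with one part for each edge $\{i,j\}$ of $G$. In that part, the lines of the group are connected in parallel if $i>j$, and in series if $i<j$. If $j$ is isolated, $G_j$ is one connecting line. All ratings equal $1$, and $m=O(T^4)$. The generator and the load never fail. In stage $j$, set
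\begin{itemize}
\item $\beta=k$ on the group lines that $G_j$ connects in parallel,
\item $\beta=0$ on the other lines of $G_j$, and
\item $\beta=m$ on all transmission lines outside $G_j$.
\end{itemize}

\emph{Lower bounds.} With probability at least $1/2$, every group has at least $k/(2e)$ lines with $E_l>1$. Given an independent set, operate only in its stages. In stage $j$ use only $G_j$, with its parallel group lines derated to $1/k$. The groups that $G_j$ connects in series have not been used before, so they are intact. Thus $\OPT\ge\iota(G)/(4e)$. The clairvoyant can do the same in every stage, loading only those parallel lines that have $E_l>1$. Then no line ever fails, and $\CL\ge T/(4e)$.

\emph{Upper bound.} Consider any policy that observes only the past. Over all stages $j$, the service on paths that leave $G_j$ is at most $\sum_lE_l/m$, which has expectation $1$. Call stage $j$ \emph{busy} if the service on paths inside $G_j$ during that stage is at least $1/T$. Stages that are not busy contribute at most $1$ in total on such paths, and each busy stage contributes at most $1$.

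Suppose that adjacent vertices $j<i$ are both busy. Their group accumulates a total hazard of at least $k/T=T$ in stage $j$. None of its lines has failed by the end of that stage, because $G_i$ uses all of them in series. The total hazard that a group accumulates before its first failure is stochastically dominated by $\mathrm{Exp}(1)$, so this has probability at most $e^{-T}$. Hence the busy stages form an independent set, except with probability $T^2e^{-T}$, and
\[
\OPT\le\iota(G)+2+T^3e^{-T}\le\iota(G)+4.
\]
So $\OPT=\Theta(\iota(G))$, which proves the hardness. If $G$ is complete, then $\OPT\le5$ and $\CL\ge T/(4e)$.
\end{proof}

\end{document}
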